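\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}

\newcommand{\kSC}{\textsf{kSC}}
\newcommand{\PO}{\textsf{PoiOpt}}
\newcommand{\PC}{\textsf{PoiCover}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\Infl}{\mathsf{Inf}}
\newcommand{\Sen}{\mathsf{Sen}}
\newcommand{\Cnt}{\mathsf{Count}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Poisson Thresholds for Revenue Cover and Related $k$-Submodular Cover Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Poisson Thresholds for Revenue Cover}
\institute{}
\maketitle

\begin{abstract}
The $k$-Submodular Cover (\kSC) problem asks for a smallest labeled set whose utility reaches a threshold $T$. Algorithms for general utilities stop at a constant fraction of $T$, and even for $k=1$ reaching $T$ costs a logarithmic factor. We show that product revenue cover behaves differently. Suppose that the weights are given explicitly and all exponents lie in $[\alpha,1)$ for a fixed $\alpha>0$. Let $P_\beta$ be Poisson with mean $\beta$, and define $C$ by $\E P_C^\alpha=1$; for square roots, $C\approx1.41$. With one product, the \emph{full} threshold can be met in polynomial time within a size factor $C+\epsilon$, and every constant below $C$ is NP-hard. With several products the same factor suffices, up to rounding, if a customer may receive $r>C$ offers. It also suffices with one offer per customer if there are $d>C$ disjoint covers and size is measured against their average size. We determine the trade-off between size, utility, $r$ and $d$. It is tight for every $k$ at size factors up to $rd$, and at all size factors as $k\to\infty$. The same method gives tight constants for influence with unreliable seeds over explicit scenarios, and for Gaussian sensors with bounded signal-to-noise ratio.
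\keywords{Approximation algorithm \and $k$-Submodular Cover \and Hardness of approximation.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many selection tasks require two decisions: which elements to use, and which of $k$ roles to give each of them. Let $V$ be a set of $n$ elements. A \textbf{$k$-set} is a tuple $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$, and its size is $\sum_i|X_i|$. A function on $k$-sets is \textit{$k$-submodular} if
\[
f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y),
\]
where the $i$-th sets of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

\begin{definition}[\kSC{} problem]
Given a monotone $k$-submodular $f$ and a threshold $T>0$, a \emph{cover} is a $k$-set $\mathbf x$ with $f(\mathbf x)\ge T$. Assuming that a cover exists, find one of the minimum size $\opt$.
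\end{definition}

Nguyen, Tran, Giang and Pham~\cite{NTGP} study \kSC{} by a stochastic greedy method. Their main application is \textbf{$k$-type Product Revenue Cover}, with utility
\begin{equation}\label{eq:rev}
f(X_1,\dots,X_k)=\sum_{u}\sum_{i=1}^k\Big(\sum_{e\in X_i}w_{ue}\Big)^{\alpha_{u,i}},
\qquad w_{ue}\ge0,\quad \alpha_{u,i}\in(0,1).
\end{equation}
They also motivate the problem by \textbf{influence with $k$ topics} and by \textbf{multi-type sensor placement}. Their guarantee is about $T/2$, and they ask whether it can be surpassed.

In these applications one wants to reach $T$ itself. Two barriers rule this out for general utilities. For $k\ge2$, exceeding the fraction $k/(2k-1)$ by a constant takes exponentially many value queries, whatever the solution size~\cite{Chen}. For $k=1$ the greedy algorithm reaches $T$ at a logarithmic cost~\cite{Wolsey}, and a logarithm is necessary already for Set Cover~\cite{Feige}. Neither barrier is proved with utilities of the form~\eqref{eq:rev} whose exponents are bounded away from zero. We ask whether the full threshold can be met in the applications themselves, and at what price.

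\textbf{Our contribution.}
The answer is governed by one function. Let $P_\beta$ be a Poisson variable with mean $\beta$. The \emph{Poisson gain} $\gamma(\beta)$ is the worst ratio between the expected gain from repeating an action $P_\beta$ times and the gain from taking it once. The \emph{cover constant} $C$ is the least $\beta$ with $\gamma(\beta)\ge1$. Table~\ref{tab:gain} gives both for three classes of explicitly given utilities, which are defined in Section~\ref{sec:app}.

\begin{table}[t]
\caption{Poisson gain and cover constant. Numerical values are rounded.}
\label{tab:gain}
\centering\small
\begin{tabular}{p{3.7cm}p{4.3cm}p{1.5cm}p{0.9cm}p{0.8cm}}
\hline
\textbf{Utility} & $\gamma(\beta)$ & \textbf{Example} & $\gamma(1)$ & $C$\\
\hline
Revenue, exponents $\ge\alpha$ & $\E P_\beta^\alpha$ & $\alpha=1/2$ & $0.77$ & $1.41$\\
Influence, seeds accept with probability $\le p<1$ & $(1-e^{-p\beta})/p$ & $p=1/2$ & $0.79$ & $1.39$\\
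Gaussian sensors, signal-to-noise ratio $\le\sigma$ & $\E\ln(1+\sigma P_\beta)/\ln(1+\sigma)$ & $\sigma=1$ & $0.83$ & $1.26$\\
\hline
\end{tabular}
\end{table}

For these classes we prove the following (Theorems~\ref{thm:front} and~\ref{thm:one}). The algorithm runs in polynomial time with exact access to function values, and is randomized only for sensors.
\begin{itemize}
\item \textit{One label.} The full threshold can be met with at most $(C+\epsilon)\opt$ elements, and every constant below $C$ is NP-hard. The same holds for sums of any fixed concave function of a count. There, a constant factor is possible if the ratio of consecutive increments is bounded away from zero, and is NP-hard otherwise.
\item \textit{Several labels.} Allow the output to give each element up to $r$ labels. Let $\opt_d$ be the least average size of $d$ covers with disjoint supports, assumed to exist. The original problem is $r=d=1$. With size $\lceil\beta\,\opt_d\rceil$ we reach every fraction of $T$ below
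\begin{equation}\label{eq:front}
\min\big\{1,\ \gamma(\min\{\beta,rd\})\big\},
\end{equation}
and we reach $T$ itself when $\min\{\beta,rd\}>C$.
\item \textit{Tightness.} Each larger fraction up to $1$ is NP-hard for all sufficiently large fixed $k$. If $\beta\le rd$, it is NP-hard for every fixed $k$.
\end{itemize}
For revenue, $C<2$ whenever $\alpha\ge0.21$. Two offers per customer, or two disjoint covers, are then enough to meet $T$, however many products there are. Some such allowance is needed for every $k\ge2$ (Remark~\ref{rem:cut}). Table~\ref{tab:cmp} compares the guarantees.

\begin{table}[t]
\caption{Guarantees for revenue cover with exponents at least $1/2$. Sizes are rounded up. The first two rows need only a value oracle and apply to every monotone $k$-submodular function.}
\label{tab:cmp}
\centering\small
\begin{tabular}{p{2.8cm}p{3.3cm}p{1.9cm}p{3.3cm}}
\hline
\textbf{Reference} & \textbf{Size} & \textbf{Utility} & \textbf{Setting}\\
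\hline
\textsf{FastSG}~\cite{NTGP} & $O(\log\frac1\delta)\,\opt$ & $(1-\delta)T/2$ & any $k$\\
Greedy~\cite{OY} & $\opt$ & $T/2$ & any $k$\\
Greedy~\cite{Wolsey} & logarithmic factor & $T$ & $k=1$\\
\PC{} (cf.~\cite{BFF,MS}) & $\opt$ & $0.77\,T$ & any $k$\\
\PC & $1.42\,\opt$ & $T$ & $k=1$\\
\PC & $1.42\,\opt$ & $T$ & any $k$, two offers each\\
\PC & $1.42\,\opt_2$ & $T$ & any $k$, one offer each\\
\hline
\end{tabular}
\end{table}

The idea is to pay for the loss in rounding by scaling a fractional solution up by $C$. This fails on coordinates that would exceed $1$, since an action cannot really be repeated. We therefore fix those coordinates and use a concave relaxation that is conditioned on them. Every cover satisfies all these conditioned relaxations at once. Hence each failure to reach $T$ yields an inequality that is valid for every cover, and multiplicative updates bound the number of failures.

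\textbf{Additional Related Works.}
The ratio $k/(2k-1)$ for unconstrained monotone maximization is due to Iwata, Tanigawa and Yoshida~\cite{ITY}. Streaming and matroid-constrained versions of \kSC{} are studied in~\cite{WGMDZ} and~\cite{LDLZL}.

The closest results concern \emph{maximization}. Makarychev and Sviridenko~\cite{MS} obtained Poisson moments as approximation factors for powers of weighted sums. Dudycz et al.~\cite{DMMS} and Barman, Fawzi and Ferm\'e~\cite{BFF} proved tight Poisson ratios for concave functions of counts under a cardinality constraint. Fahrbach, Liaee and Zadimoghaddam~\cite{FLZ} gave a faster algorithm and evaluated the ratio for powers and logarithms. For revenue, the value $\gamma(1)$ at size $\opt$ is essentially contained in these works, and we do not claim it as new. Our main new point is the range $\beta>1$, where the loss in utility can be removed entirely. To our knowledge the constant $C$ has not been identified before as the threshold for exact covering.

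We use several known techniques. Concavity of a Poisson extension goes back to Dughmi, Roughgarden and Yan~\cite{DRY}. Conditioning on the large coordinates follows the knapsack-cover method of Carr et al.~\cite{CFLP}. The rounding is a variant of pipage rounding~\cite{AS}, and the update is a variant of Winnow~\cite{Littlestone}. The reduction adapts Feige's construction~\cite{Feige}, as do~\cite{DMMS,BFF}, and obtains disjoint solutions from colorings as in~\cite{FHKS,KLMM}.

\textbf{Organization.}
Section~\ref{sec:pre} defines the utilities and the Poisson gain. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:hard} the matching hardness. Section~\ref{sec:app} applies both to the classes above, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

\textbf{Items and assignments.}
An \emph{item} is a pair $(e,i)\in N:=V\times[k]$. Let $m=nk$, and assume $m\ge2$. A set $S\subseteq N$ is an \textbf{$r$-assignment} if each element occurs in at most $r$ of its items. Its size is $|S|$. The $1$-assignments are exactly the $k$-sets, and a \emph{cover} always means a $k$-set. We identify $S$ with its indicator vector $\one_S$, and write $x(e)=\sum_i x_{(e,i)}$ for $x\in\R^N$. We set $\opt_d=\infty$ if there are no $d$ covers with pairwise disjoint supports. Throughout, $\N$ includes $0$.

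\textbf{Responses.}
Let $W$ be a set of numbers, or of matrices of one size, that contains $0$. We call its members \emph{signals}, and write $\langle W\rangle$ for the set of their finite sums, repetitions allowed. For $\varphi:\langle W\rangle\to\R_+$ put $\Delta_w\varphi(b)=\varphi(b+w)-\varphi(b)$.

\begin{definition}
The pair $(\varphi,W)$ is a \emph{response} if $\varphi(0)=0$ and, for all $b\in\langle W\rangle$ and all $w_1,\dots,w_s\in W$, not necessarily distinct:
\begin{description}
\item[(R1)] $\Delta_{w_i}\varphi(b)\ge0$ for all $i$;
\item[(R2)] $\Delta_{w_i}\Delta_{w_j}\varphi(b)\le0$ for all $i,j$;
\item[(R3)] the matrix $\big(\Delta_{w_i}\Delta_{w_j}\varphi(b)\big)_{i,j}$ is negative semidefinite.
\end{description}
\end{definition}

Let $\cR$ be a class of responses. An \textbf{$\cR$-utility} consists of finitely many \emph{rows} $u$. Each row has a response $(\varphi_u,W_u)\in\cR$ and receives a signal $w_{u,a}\in W_u$ from each item $a$. The utility is
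\[
f(z)=\sum_u\varphi_u\Big(\sum_{a\in N}z_a w_{u,a}\Big),\qquad z\in\N^N .
\]
We write $\Delta_af(z)=f(z+\one_a)-f(z)$. By (R1) and (R2), $f$ is monotone and submodular on subsets of $N$. It is therefore $k$-submodular on $k$-sets, because $\sqcap$ is the intersection and $\sqcup$ is contained in the union. Multiplicities above $1$ appear only inside the algorithm, whose output is always a set.

\textbf{Poisson gain.} Define
\begin{equation}\label{eq:gain}
\gamma(\beta)=\inf\frac{\E\,\varphi(b+P_\beta w)-\varphi(b)}{\varphi(b+w)-\varphi(b)},
\qquad C=\inf\{\beta:\gamma(\beta)\ge1\}.
\end{equation}
The first infimum is over all $(\varphi,W)\in\cR$, $w\in W$ and $b\in\langle W\rangle$ with a positive denominator, and we assume that there is such a choice. For $\psi:\N\to\R$ of at most linear growth, termwise differentiation gives
\begin{equation}\label{eq:diff}
\frac{d}{d\beta}\,\E\psi(P_\beta)=\E\big[\psi(P_\beta+1)-\psi(P_\beta)\big].
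\end{equation}
So each quotient in~\eqref{eq:gain} vanishes at $\beta=0$ and has derivative in $[0,1]$. Hence $\gamma$ is nondecreasing and $1$-Lipschitz, and $C\in[1,\infty]$.

\textbf{Queries.}
As in the value-oracle model, values of the responses are available exactly, and arithmetic on them has unit cost. An \emph{$\eta$-estimate} of $g\ge0$ is a number $\tilde g$ with $\tilde g\le g\le(1+\eta)\tilde g$. A \textbf{marginal query} returns an $\eta$-estimate of $\E\Delta_af(Z)$, where the coordinates of $Z$ are independent and each is Bernoulli or Poisson with a given rational mean in $[0,1]$. Lemma~\ref{lem:est} implements these queries in polynomial time for our applications.

\section{Poisson Cover Algorithm}
\label{sec:alg}

Fix an $\cR$-utility $f$, a threshold $T$, and an integer $d\ge1$ with $\opt_d<\infty$. Fix rational parameters $\beta>0$ and $\epsilon\in(0,1)$, and a target fraction
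\[
0<\rho\le\min\{1,\gamma(\beta)\}.
\]
We first give \PO, which receives a guess $v\ge1$ of $\opt_d$. The full algorithm \PC{} then searches over $v$.

\subsection{\PO{} Algorithm}

We use two extensions of $f$.
\begin{itemize}
\item For $y\in[0,1]^N$, let $F(y)=\E f(Z)$, where the $Z_a$ are independent Bernoulli variables with means $y_a$.
\item For $B\subseteq N$ and $y\in\R_+^N$, let $G_B(y)=\E f(Z)$, where $Z_a=1$ for $a\in B$ and the other $Z_a$ are independent Poisson variables with means $y_a$.
\end{itemize}
Algorithm~\ref{alg:po} maintains a fractional point $x$. In each round it scales $x$, caps it at $1$, and rounds the result by the procedure \textsf{Round} of Lemma~\ref{lem:round}. If the rounded set misses the target, it raises the coordinates on which $G_B$ has a large derivative.

\begin{algorithm}[t]
\SetNlSty{text}{}{:}
\KwIn{$f,T,d,\beta,\rho,\epsilon$ and a guess $v\ge1$}
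\KwOut{A set $S\subseteq N$, or \textsc{fail}}
$\beta'\leftarrow(1+\epsilon)^2\beta$, and $x_a\leftarrow 1/(dm)$ for all $a\in N$\\
\For{$j=0$ \KwTo $\lceil16\epsilon^{-2}(1+v\ln(dm))\rceil$}{
$y_a\leftarrow\min\{1,\beta'x_a\}$ for all $a$, and $B\leftarrow\{a:y_a=1\}$\\
$S\leftarrow\textsf{Round}(y,\epsilon\beta'/d)$\\
\lIf{$f(S)\ge\rho T$}{\Return $S$}
$\tilde g\leftarrow$ coordinatewise $\epsilon$-estimates of $\nabla G_B(y)$\\
$\theta\leftarrow(1+\epsilon)\langle\tilde g,x\rangle$, and $h_a\leftarrow\min\{1,\tilde g_a/\theta\}$ for all $a$\\
$x_a\leftarrow(1+\epsilon h_a)x_a$ for all $a$\label{ln:up}\\
for each $e$ with $x(e)>1/d$, scale its coordinates so that $x(e)=1/d$\label{ln:el}\\
if $\|x\|_1>v$, scale $x$ so that $\|x\|_1=v$\label{ln:all}\\
round each $x_a$ down to $O(\log(m/\epsilon))$ significant bits, losing a factor of at most $1+\epsilon^2/(16m)$\label{ln:bits}
}
\Return \textsc{fail}
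\caption{Poisson Cover with Guessed $\opt_d$ (\PO)}
\label{alg:po}
\end{algorithm}

The first lemma places $G_B$ between the optimum and the value that rounding can achieve. Part~(c) holds for every $B$, whether or not $B$ is related to an optimal solution.

\begin{lemma}\label{lem:ext}
For every $B\subseteq N$:
\begin{description}
\item[(a)] $G_B$ is concave. Its partial derivative in $y_a$ is $0$ for $a\in B$ and is $\E\Delta_af(Z)\ge0$ for $a\notin B$.
\item[(b)] If $y\in[0,1]^N$ and $y_a=1$ for all $a\in B$, then $F(y)\ge G_B(y)$.
\item[(c)] $G_B(\beta\one_O)\ge\rho f(O)$ for every $O\subseteq N$.
\end{description}
\end{lemma}

\begin{proof}
(a) By (R1) and (R2), $f$ has at most linear growth, so~\eqref{eq:diff} applies in each coordinate outside $B$. It gives the stated derivatives. Applying it again shows that the Hessian on these coordinates is $\E\big(\Delta_a\Delta_{a'}f(Z)\big)_{a,a'}$, including the diagonal. This is negative semidefinite by (R3).

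For the other parts, fix all coordinates but one, and let $\psi(j)$ be the value of $f$ when that coordinate equals $j$.

(b) By (R2), $\psi(j)\le\psi(0)+j(\psi(1)-\psi(0))$. Hence
\[
\E\psi(P_{y_a})\le(1-y_a)\psi(0)+y_a\psi(1).
\]
Replacing the Poisson coordinates one at a time by Bernoulli coordinates with the same means never lowers the expectation.

(c) Applying~\eqref{eq:gain} to each row and summing gives
\[
\E\psi(P_\beta)\ge(1-\rho)\psi(0)+\rho\psi(1).
\]
A row with a zero denominator satisfies its inequality by (R1). So replacing the coordinates in $O\setminus B$ one at a time by Bernoulli variables of mean $\rho$ never raises the expectation. Let $O_\rho$ contain each item of $O$ independently with probability $\rho$. Then
\[
G_B(\beta\one_O)\ge\E f(B\cup O_\rho)\ge\E f(O_\rho)\ge\rho f(O).
\]
For the last step, order $O$. Each item is kept with probability $\rho$, and its gain over the kept predecessors is at least its gain over all predecessors.
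\qed
\end{proof}

To meet the threshold exactly, rounding must lose no utility, although only estimates of the derivatives are known. We charge the estimation error to the size.

\begin{lemma}\label{lem:round}
Given $y\in[0,1]^N$ and $\eta>0$, a procedure $\mathsf{Round}(y,\eta)$ makes at most $2m$ marginal queries of accuracy $\eta/m$ and returns $S\subseteq N$ with $f(S)\ge F(y)$ and $|S|\le\lceil\|y\|_1+\eta\rceil$. Each element $e$ occurs in at most $\lceil y(e)+\eta\rceil$ items of $S$.
\end{lemma}

\begin{proof}
While there are two fractional coordinates, choose two, taking them from the same element whenever possible. The partial derivatives of $F$ are expected marginals, so we can obtain $(\eta/m)$-estimates of both. Let $a$ be the coordinate with the larger estimate and $a'$ the other one. Then $(1+\eta/m)\partial_aF\ge\partial_{a'}F$.

Move in the direction $(1+\eta/m)\one_a-\one_{a'}$ until one of the two coordinates is integral. The initial derivative along this line is nonnegative. The second derivative is $-2(1+\eta/m)\partial_a\partial_{a'}F$, which is nonnegative by submodularity. So $F$ does not decrease. There are at most $m$ moves, and each adds at most $\eta/m$ to the sum of the coordinates. If one fractional coordinate remains, round it up. This proves the bounds on $f(S)$ and $|S|$.

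Consider the first time at which no element has two fractional coordinates. Until then all moves were within single elements, so the coordinates of $e$ sum to at most $y(e)+\eta$. At most $\lceil y(e)+\eta\rceil$ of them are positive, and zero coordinates never change.
\qed
\end{proof}

\begin{lemma}\label{lem:cut}
Consider a round of Algorithm~\ref{alg:po} that does not return, and let $x$ be the point at its start. Then $\theta>0$ and $\langle h,x\rangle\le1/(1+\epsilon)$, while $\langle h,\one_O\rangle\ge1$ for every cover $O$.
\end{lemma}

\begin{proof}
Let $O$ be a cover and $g=\nabla G_B(y)$. By Lemmas~\ref{lem:ext} and~\ref{lem:round},
\[
G_B(y)\le F(y)\le f(S)<\rho T\le G_B(\beta\one_O)\le G_B(y)+\langle g,\beta\one_O-y\rangle .
\]
Since $g$ vanishes on $B$ and $y=\beta'x$ outside $B$, we get $\langle g,\one_O\rangle>(1+\epsilon)^2\langle g,x\rangle$. Therefore
\[
\langle\tilde g,\one_O\rangle\ge\frac{\langle g,\one_O\rangle}{1+\epsilon}>(1+\epsilon)\langle g,x\rangle\ge\theta .
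\]
In particular $\tilde g\ne0$, and $\theta>0$ because all coordinates of $x$ are positive. If $h_a=1$ for some $a\in O$, then $\langle h,\one_O\rangle\ge1$. Otherwise $\langle h,\one_O\rangle=\langle\tilde g,\one_O\rangle/\theta>1$. Finally, $\langle h,x\rangle\le\langle\tilde g,x\rangle/\theta=1/(1+\epsilon)$.
\qed
\end{proof}

\begin{theorem}\label{thm:po}
Any set $S$ returned by Algorithm~\ref{alg:po} is a $\lceil(1+\epsilon)^3\beta/d\rceil$-assignment with $|S|\le\lceil(1+\epsilon)^3\beta v\rceil$ and $f(S)\ge\rho T$. If $v\ge\opt_d$, the algorithm returns a set.
\end{theorem}

\begin{proof}
At the start of each round, $x(e)\le1/d$ for all $e$ and $\|x\|_1\le v$. Thus $y(e)\le\beta'/d$ and $\|y\|_1\le\beta'v$. The first claim follows from Lemma~\ref{lem:round} with $\eta=\epsilon\beta'/d$ and from the stopping test.

Suppose $v\ge\opt_d$. Let $x^*$ be the average of the indicator vectors of $d$ disjoint covers attaining $\opt_d$. Then $x^*(e)\le1/d$ and $\|x^*\|_1\le\min\{v,m\}$. Consider the potential
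\[
D(x)=\sum_{a\in N}\big(x_a-x_a^*\ln x_a\big).
\]
Initially $D\le1+v\ln(dm)$. After each round $D\ge0$, because $0<x_a\le1$.

Take a round that does not return. By Lemma~\ref{lem:cut}, $\langle h,x^*\rangle\ge1$. Since $\ln(1+\epsilon h_a)\ge h_a\ln(1+\epsilon)$, Line~\ref{ln:up} changes $D$ by at most
\[
\epsilon\langle h,x\rangle-\langle h,x^*\rangle\ln(1+\epsilon)
\le\frac{\epsilon}{1+\epsilon}-\ln(1+\epsilon)
=-\int_0^\epsilon\frac{t\,dt}{(1+t)^2}\le-\frac{\epsilon^2}{8}.
\]
Each step in Lines~\ref{ln:el} and~\ref{ln:all} scales a block of coordinates from a total $\lambda c$ to a total $c$, where $\lambda>1$ and $x^*$ has total at most $c$ on the block. It changes $D$ by at most $c(1-\lambda+\ln\lambda)\le0$. Line~\ref{ln:bits} adds at most $\|x^*\|_1\epsilon^2/(16m)\le\epsilon^2/16$.

So $D$ falls by at least $\epsilon^2/16$ in each such round, and there are at most $16\epsilon^{-2}(1+v\ln(dm))$ of them. The loop is longer than that.
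\qed
\end{proof}

\subsection{\PC{} Algorithm}

Algorithm~\ref{alg:pc} tries geometrically increasing guesses and keeps the first success.

\begin{algorithm}[h]
\SetNlSty{text}{}{:}
\KwIn{$f,T,d,\beta,\rho,\epsilon$}
\KwOut{A set $S\subseteq N$}
\For{$v=1,\ 1+\epsilon,\ (1+\epsilon)^2,\dots$}{
\lIf{$\PO(f,T,d,\beta,\rho,\epsilon,v)$ returns a set $S$}{\Return $S$}
}
\caption{\PC{} Algorithm}
\label{alg:pc}
\end{algorithm}

\begin{theorem}\label{thm:pc}
Let $f$ be an $\cR$-utility with $\opt_d<\infty$, and let $0<\rho\le\min\{1,\gamma(\beta)\}$. Algorithm~\ref{alg:pc} returns a $\lceil(1+\epsilon)^3\beta/d\rceil$-assignment $S$ with
\[
f(S)\ge\rho T\qquad\text{and}\qquad|S|\le\big\lceil(1+\epsilon)^4\beta\,\opt_d\big\rceil .
\]
It makes $O(\epsilon^{-3}nk\,\opt_d\log(nk))$ value and marginal queries and takes polynomial additional time.
\end{theorem}

\begin{proof}
Since $\opt_d\ge1$, some guess lies in $[\opt_d,(1+\epsilon)\opt_d]$. By Theorem~\ref{thm:po}, the algorithm stops at this guess or earlier, and its output has the stated properties. The guesses tried sum to $O(\opt_d/\epsilon)$, we have $d\le n$, and a round makes $O(m)$ queries. This gives the query bound.

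A round lowers a coordinate of $x$ by at most a constant factor, so $x$ has polynomial bit length by Line~\ref{ln:bits}. Each move of \textsf{Round} multiplies a common denominator of the coordinates by the numerator or the denominator of $1+\eta/m$. Hence all queried means have polynomial bit length.
\qed
\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

We use two published results. First, for some constant $\eta_0>0$ it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those in which every $3$-coloring leaves at least an $\eta_0$ fraction of the edges monochromatic~\cite{FHKS}. Second, suppose that a two-prover game has answer sets of bounded size and value bounded away from $1$. Then the value of its $\ell$-fold parallel repetition tends to $0$ with $\ell$, at a rate depending only on these two bounds~\cite{Raz}.

\textbf{The game.}
Given such a graph, choose a uniform edge and a uniform endpoint of it. The first prover gives the two ends of the edge distinct colors. The second colors the endpoint, and they win if they agree on it. In the second case above the value is at most $1-\eta_0/2$.

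Repeat this game $\ell$ times. The result is a biregular bipartite graph with sides $Q$ and $Q'$, label sets $\Sigma$ and $\Gamma$ with $|\Sigma|=K=6^\ell$, and a map $\pi_{qs}:\Sigma\to\Gamma$ on each edge $qs$. A labeling of both sides satisfies $qs$ if $\pi_{qs}$ sends the label of $q$ to the label of $s$. Call a labeling of $Q$ \emph{perfect} if it extends to one that satisfies all edges. For every $\delta>0$ there is an $\ell$ for which it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes.] The set $Q\times\Sigma$ is partitioned into the graphs of $K$ perfect labelings.
\item[No.] Every labeling satisfies at most a $\delta$ fraction of the edges.
\end{description}
For the Yes case, take a proper coloring and permute the three colors separately in each of the $\ell$ coordinates. These $6^\ell$ choices give each $q\in Q$ each of its labels exactly once.

\textbf{The tests.}
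Fix an integer $t\ge2$. A \emph{test} consists of a vertex $s\in Q'$, a sequence $q_1,\dots,q_t$ of its neighbors, and a map $\chi:\Gamma\to[t]$. It defines the set
\[
R=\{(q_j,\lambda):\ j\in[t],\ \lambda\in\Sigma,\ \chi(\pi_{q_js}(\lambda))=j\}.
\]
Let $\cT$ be the list of these sets over all tests. It has polynomial length. In a uniform test, the $q_j$ are independent given $s$, and each is uniform in $Q$. Under a perfect labeling, the labels of $q_1,\dots,q_t$ have a common projection. So the graph of a perfect labeling meets every $R\in\cT$ in exactly one pair.

In the No case, no solution does noticeably better than a Poisson count, even if it repeats pairs.

\begin{lemma}\label{lem:sound}
Let $\psi:\N\to\R_+$ be concave and nondecreasing with $\psi(0)=0$, and let $\mu,\epsilon>0$. There are $t$ and $\delta$, depending only on $\psi,\mu,\epsilon$, such that the following holds in the No case. For every $k$ and all $z_1,\dots,z_k\in\N^{Q\times\Sigma}$ with $\sum_i\|z_i\|_1\le\mu k|Q|$,
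\[
\E\,\psi\big(z_i(R)\big)\le\E\,\psi(P_\mu)+\epsilon .
\]
Here $i\in[k]$ and $R\in\cT$ are uniform, and $z_i(R)$ is the sum of $z_i$ over $R$.
\end{lemma}

\begin{proof}
Let $M=\sum_{j=1}^t z_i(\{q_j\}\times\Sigma)$. Then $\E M\le\mu t$ and $\E z_i(R)=\E M/t\le\mu$. So the claim holds for linear $\psi$ with no error. Subtracting the linear function whose slope is $\lim_j\psi(j)/j$ keeps $\psi$ concave and nondecreasing. We may therefore assume $\psi(j)=o(j)$. Extend $\psi$ piecewise linearly to $\R_+$, and put $\Psi(x)=\E\psi(P_x)$. By~\eqref{eq:diff}, $\Psi$ is concave and nondecreasing.

The \emph{list} of $q$ is $\{\lambda:z_i(q,\lambda)>0\}$. Two positions $j\ne j'$ \emph{collide} if the lists of $q_j$ and $q_{j'}$ contain labels with the same projection at $s$. For a parameter $\Lambda\ge1$, call $(i,s,q_1,\dots,q_t)$ \emph{bad} if $M>\Lambda$ or some two positions collide.

Fix $i$. Give each $q$ a uniform label from its list, or any label if the list is empty. Give each $s$ the projection of the label of a uniform neighbor. The expected fraction of satisfied edges is at least $\Lambda^{-2}$ times the probability that $M\le\Lambda$ and positions $1,2$ collide. That probability is thus at most $\Lambda^2\delta$. By Markov's inequality and a union bound,
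\[
\Pr[\text{bad}]\le\kappa:=\mu t/\Lambda+t^2\Lambda^2\delta .
\]
By Jensen's inequality, and because $x\mapsto x\psi(\mu/x)$ is nondecreasing, bad outcomes contribute at most $\kappa\psi(\mu/\kappa)$ to the expectation.

Now fix an outcome that is not bad, so that only $\chi$ is random. Each $\nu\in\Gamma$ is a projection of listed labels from at most one position. Let $M_\nu$ be their total multiplicity. Then
\[
z_i(R)=\sum_\nu M_\nu I_\nu,\qquad \sum_\nu M_\nu=M,
\]
where the $I_\nu$ are independent Bernoulli variables of mean $1/t$. For $M_\nu\ge1$, a sum of $M_\nu$ independent copies of $I_\nu$ is an average of variables distributed as $M_\nu I_\nu$. By concavity, substituting this sum for $M_\nu I_\nu$ does not lower the expectation of $\psi$. Also, a Bernoulli variable of mean $1/t$ is stochastically dominated by $P_{1/(t-1)}$, since $e^{-1/(t-1)}\le1-1/t$. Therefore
\[
\E_\chi\,\psi(z_i(R))\le\E\,\psi\big(\mathrm{Bin}(M,1/t)\big)\le\Psi\big(M/(t-1)\big).
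\]
As $\Psi$ is nonnegative and concave, we obtain
\[
\E\,\psi(z_i(R))\le\Psi\Big(\frac{\mu t}{t-1}\Big)+\kappa\,\psi(\mu/\kappa).
\]
Choose $t$ so that the first term is at most $\Psi(\mu)+\epsilon/2$. The second tends to $0$ with $\kappa$, so we can then choose $\Lambda$ and $\delta$ to make it at most $\epsilon/2$.
\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Fix a class $\cR$ of responses, numbers $\beta>0$ and $\rho\in(0,1]$, and integers $r,d\ge1$.
\begin{description}
\item[(a)] If $1\le\beta<C$, it is NP-hard to find a cover of size at most $\beta\,\opt$ for $\cR$-utilities with $k=1$.
\end{description}
Suppose also that the infimum defining $\gamma$ is unchanged when restricted to $b=0$. Then the following tasks are NP-hard on $\cR$-utilities with $\opt_d<\infty$.
\begin{description}
\item[(b)] For $\rho>\gamma(\beta)$ and any fixed $k$: find $S\subseteq N$ with $|S|\le\lceil\beta\,\opt_d\rceil$ and $f(S)\ge\rho T$.
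\item[(c)] For $\rho>\gamma(rd)$ and any sufficiently large fixed $k$: find an $r$-assignment $S$, of any size, with $f(S)\ge\rho T$.
\end{description}
\end{theorem}

\begin{proof}
In (a) set $\rho=k=d=1$. Let $\mu_0=\beta$ in (a) and (b), and $\mu_0=rd$ in (c). In all cases $\gamma(\mu_0)<\rho$. By continuity there are a response $(\varphi,W)$, a signal $w$, a base $b$, and numbers $\mu>\mu_0$ and $\epsilon>0$ such that $\psi(j)=\varphi(b+jw)-\varphi(b)$ satisfies
\begin{equation}\label{eq:gap}
\E\psi(P_\mu)+\epsilon<\rho\,\psi(1).
\end{equation}
In (b) and (c) we take $b=0$. Choose $t$ and $\delta$ by Lemma~\ref{lem:sound}, and then $\ell$. Note that $K$ does not depend on $k$.

The ground set has $c=\lceil dk/K\rceil$ copies of each pair in $Q\times\Sigma$. There is a row $(R,i)$ with response $\varphi$ for each $R\in\cT$ and $i\in[k]$. It receives the signal $w$ from each item $(e,i)$ in which $e$ is a copy of a pair in $R$. In (a), write $b=b_1+\dots+b_J$ with $b_j\in W$, and add $J$ elements, the $j$-th of which sends $b_j$ to every row. In (b) and (c) let $J=0$. All other signals are $0$. Put $T=k|\cT|\varphi(b+w)$.

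In the Yes case there are $cK\ge dk$ disjoint sets of $|Q|$ elements, each with exactly one element in every test. Use $k$ of them for each cover, one per label, together with the $J$ extra elements. This shows $\opt_d\le k|Q|+J$.

On such an instance, a solution of the task has size at most $\mu k|Q|$. In (a) and (b) this holds once $|Q|$ exceeds a constant, which we may assume. In (c), every $r$-assignment has size at most
\[
rcK|Q|\le(rd+rK/k)\,k|Q|\le\mu k|Q|
\]
when $k\ge rK/(\mu-rd)$.

In the No case, let $|S|\le\mu k|Q|$, and let $z_i$ count the copies of each pair that have label $i$ in $S$. By monotonicity, Lemma~\ref{lem:sound} and~\eqref{eq:gap},
\[
f(S)\le k|\cT|\big(\varphi(b)+\E\psi(P_\mu)+\epsilon\big)<k|\cT|\big(\varphi(b)+\rho\psi(1)\big)=\rho T .
\]
The equality holds because $\rho=1$ or $b=0$. So an algorithm for the task distinguishes the two cases. The gap is a constant factor, so $T$ may be replaced by a slightly smaller rational, and constant precision suffices for checking the output.
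\qed
\end{proof}

\section{Applications}
\label{sec:app}

The parameters $\alpha,p\in(0,1)$ and $\sigma>0$ are fixed. All rows and signals are part of the input.

\textbf{Product revenue.}
The class $\Rev_\alpha$ consists of the responses $\varphi(b)=b^{\alpha'}$ with $\alpha\le\alpha'<1$ and $W=\R_+$. It contains the utility~\eqref{eq:rev} when all $\alpha_{u,i}\ge\alpha$, with one row for each pair $(u,i)$.

\textbf{Influence with unreliable seeds.}
An item $a=(e,i)$ invites a candidate seed $e$ to promote topic $i$. Invitations are accepted independently with probabilities $p_a\le p$. We are given an audience and a list of equally likely diffusion scenarios. A row $u$ is a pair of an audience member and a scenario, and $R_u$ is the set of items that would reach that member in that scenario. Up to scaling, the expected reach is
\[
f(S)=\sum_u\Big(1-\prod_{a\in S\cap R_u}(1-p_a)\Big).
\]
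This is the class $\Infl_p$, with $\varphi(b)=1-e^{-b}$ and $W=[0,-\ln(1-p)]$.

\textbf{Gaussian sensors.}
Each row $u$ carries an independent standard Gaussian vector, of any dimension. A sensor $a$ reads its inner product with a vector $\xi_{u,a}$, plus independent standard Gaussian noise, where $\|\xi_{u,a}\|^2\le\sigma$. Twice the information gained is
\[
f(S)=\sum_u\ln\det\Big(I+\sum_{a\in S}\xi_{u,a}\xi_{u,a}^{\top}\Big).
\]
This is the class $\Sen_\sigma$, with $\varphi(b)=\ln\det(I+b)$ and $W=\{\xi\xi^\top:\|\xi\|^2\le\sigma\}$.

\textbf{Concave counts.}
For a concave nondecreasing $\varphi:\N\to\R_+$ with $\varphi(0)=0<\varphi(1)$, the class $\Cnt_\varphi$ has the single member $(\varphi,\{0,1\})$. It is a response, since the matrix in (R3) is a nonpositive multiple of $(w_iw_j)_{i,j}$.

\begin{lemma}\label{lem:classes}
The classes $\Rev_\alpha$, $\Infl_p$ and $\Sen_\sigma$ consist of responses. Their Poisson gains are those of Table~\ref{tab:gain} and are attained with $b=0$. Their cover constants are finite.
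\end{lemma}

\begin{proof}
For an integer $j\ge1$, let $\omega_j=(\varphi(b+jw)-\varphi(b))/(\varphi(b+w)-\varphi(b))$. In each class we find one choice with $b=0$ that minimizes all the $\omega_j$ at once. Averaging over $j=P_\beta$ then gives $\gamma$.

\emph{Influence.} We have $\Delta_w\Delta_{w'}\varphi(b)=-e^{-b}(1-e^{-w})(1-e^{-w'})$, which gives (R2) and (R3), and (R1) is clear. Moreover $\omega_j=\sum_{i=0}^{j-1}e^{-iw}$, which is smallest at $e^{-w}=1-p$. It then equals $(1-(1-p)^j)/p$.

\emph{Revenue.} Up to a positive constant, $b^{\alpha'}=\int_0^\infty(1-e^{-tb})t^{-1-\alpha'}dt$. So (R1)--(R3) follow from the previous computation. By concavity,
\begin{align*}
(b+jw)^{\alpha'}-b^{\alpha'}
&=j^{\alpha'}\big[(b/j+w)^{\alpha'}-(b/j)^{\alpha'}\big]\\
&\ge j^{\alpha'}\big[(b+w)^{\alpha'}-b^{\alpha'}\big].
\end{align*}
Thus $\omega_j\ge j^\alpha$, with equality for $\alpha'=\alpha$, $b=0$ and $w=1$.

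\emph{Sensors.} For $w_i=\xi_i\xi_i^\top$ define
\[
H_{ij}=\xi_i^\top(I+b)^{-1}\xi_j,\qquad \bar H_{ij}=\frac{H_{ij}}{\sqrt{(1+H_{ii})(1+H_{jj})}} .
\]
The matrix $\bar H$ is positive semidefinite, with entries of absolute value below $1$. The matrix determinant lemma gives $\Delta_{w_i}\varphi(b)=\ln(1+H_{ii})\ge0$ and, also for $i=j$,
\[
\Delta_{w_i}\Delta_{w_j}\varphi(b)=\ln(1-\bar H_{ij}^2)=-\sum_{s\ge1}\bar H_{ij}^{2s}/s .
\]
This gives (R2), and (R3) follows from the Schur product theorem.

For a single signal, put $x=\Delta_w\varphi(b)\le\ln(1+\sigma)$. Then $\omega_j=\ln(1+j(e^x-1))/x$. The numerator vanishes at $0$ and has the nonincreasing derivative $j/(j-(j-1)e^{-x})$. So $\omega_j$ is nonincreasing in $x$, and is smallest for $b=0$ and the scalar signal $w=\sigma$.

In each class $\gamma(\beta)$ tends to a limit above $1$, possibly infinite, so $C<\infty$.
\qed
\end{proof}

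\begin{lemma}\label{lem:est}
For $\Rev_\alpha$, $\Infl_p$ and $\Cnt_\varphi$, a marginal query can be answered deterministically in time polynomial in the input length and $1/\eta$. For $\Sen_\sigma$ it can be answered with failure probability $\delta$, at an extra factor $O(\log(1/\delta))$.
\end{lemma}

\begin{proof}
Assume $\eta\le1$. It suffices to treat one row, that is, to estimate $\E\Delta_w\varphi(L)$ for $L=\sum_aZ_aw_a$. For $\Infl_p$ this is the explicit product $(1-e^{-w})\prod_a\E e^{-w_aZ_a}$.

For $\Rev_\alpha$ and $\Cnt_\varphi$ we use the sparsification idea from approximate knapsack counting~\cite{GKMSVV}. Say that a finite measure \emph{$c$-approximates} another if its distribution function is everywhere between $1/c$ and $1$ times that of the other. These factors multiply under convolution. The function $\Delta_w\varphi$ is nonnegative and nonincreasing. Integrating over its level sets shows that a $(1+\eta)$-approximation of the law of $L$ gives an $\eta$-estimate.

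Let $\zeta=\eta/(6m)$. For each Poisson variable, discard the values above $\lceil2/\zeta\rceil$, and round the other masses down to rationals within a factor $1+\zeta$. By Markov's inequality this costs a factor of at most $(1+\zeta)^2$.

Convolve the variables one at a time. After each convolution, scan the atoms in increasing order and keep the first. Keep a later atom when the cumulative mass up to it exceeds $1+\zeta$ times that up to the last kept atom. Move all other mass to the next kept atom, or discard it if there is none. This costs a factor $1+\zeta$. It leaves $O(1+\zeta^{-1}\log(1/\pi))$ atoms, where $\pi$ is the mass of the first atom, and $\log(1/\pi)$ is polynomial in the input length. The total factor is at most $(1+\zeta)^{3m}\le1+\eta$.

For $\Sen_\sigma$, let $A=\Delta_w\varphi(0)$. The matrix $L$ has norm at most $\sigma\|Z\|_1$, so concavity of the logarithm gives
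\[
A/(1+\sigma\|Z\|_1)\le\Delta_w\varphi(L)\le A .
\]
By Jensen's inequality the mean is at least $A/(1+\sigma m)$. By the Chernoff bound, $O((1+\sigma m)\eta^{-2}\log(1/\delta))$ samples give relative error at most $\eta/3$ with probability $1-\delta$. Dividing their average by $1+\eta/3$ gives an $\eta$-estimate.
\qed
\end{proof}

We can now state the main results. For $\Sen_\sigma$, the algorithms in them are randomized and succeed with high probability, by a union bound over the queries.

\begin{theorem}\label{thm:front}
Consider $\Rev_\alpha$, $\Infl_p$ or $\Sen_\sigma$. Fix $\beta>0$, $\rho\in(0,1]$ and integers $r,d\ge1$, and put $\mu=\min\{\beta,rd\}$. Given an instance with $\opt_d<\infty$, the task is to find an $r$-assignment $S$ with $|S|\le\lceil\beta\,\opt_d\rceil$ and $f(S)\ge\rho T$.
\begin{description}
\item[(a)] The task is solvable in polynomial time, for all $k$, if $\rho<\gamma(\mu)$ or $\mu>C$. When $k\le r$, one may replace $\mu$ by $\beta$.
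\item[(b)] If $\rho>\gamma(\mu)$, the task is NP-hard for all sufficiently large fixed $k$. If $\rho>\gamma(\beta)$, it is NP-hard for every fixed $k$.
\end{description}
For revenue, (b) holds already for utilities of the form~\eqref{eq:rev} with weights in $\{0,1\}$ and all exponents equal to $\alpha$.
\end{theorem}

\begin{proof}
(a) By continuity and monotonicity of $\gamma$, there is a rational $\beta_0\in(0,\mu)$ with $\gamma(\beta_0)\ge\rho$. Choose $\epsilon$ with $(1+\epsilon)^4\beta_0\le\mu$, and apply Theorem~\ref{thm:pc} with $\beta_0$, answering the queries by Lemma~\ref{lem:est}. The output has the required size, and $\lceil(1+\epsilon)^3\beta_0/d\rceil\le r$. When $k\le r$, every subset of $N$ is an $r$-assignment, so this last condition is not needed.

(b) This follows from Lemma~\ref{lem:classes} and Theorem~\ref{thm:hard}(b),(c). For revenue the reduction uses $\varphi(b)=b^\alpha$ and $w=1$, and the weights of row $(R,i)$ do not depend on $i$. So it has the form~\eqref{eq:rev}, with one user per test. If users must belong to $V$, add them as elements that send no signal.
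\qed
\end{proof}

\begin{remark}\label{rem:cut}
For $r=d=1$ and any fixed $k\ge2$, finding a revenue cover of any size is NP-hard. Given a graph $(V,E)$, create one user per edge, with weight $1$ to its two ends and all exponents equal to $\alpha$. A partition of $V$ into $k$ parts then has value $2^\alpha|E|$ plus $2-2^\alpha$ for each cut edge. So the problem contains Max-$k$-Cut.
\end{remark}

\begin{theorem}\label{thm:one}
Let $k=1$, and consider $\Rev_\alpha$, $\Infl_p$, $\Sen_\sigma$ or $\Cnt_\varphi$. For each fixed $\beta>C$, a cover of size at most $\beta\,\opt$ can be found in polynomial time. For each fixed $1\le\beta<C$ this is NP-hard. For $\Cnt_\varphi$, the constant $C$ is finite if and only if
\[
\tau:=\inf\Big\{\frac{\varphi(b+2)-\varphi(b+1)}{\varphi(b+1)-\varphi(b)}:\ b\in\N,\ \varphi(b+1)>\varphi(b)\Big\}>0 .
\]
\end{theorem}

\begin{proof}
Let $C<\beta_1<\beta$. Theorem~\ref{thm:pc} and Lemma~\ref{lem:est} give a cover of size at most $\beta_1\opt+1$. This is at most $\beta\,\opt$ unless $\opt<1/(\beta-\beta_1)$, and that case is settled by first trying all sets of this constant size. The hardness is Theorem~\ref{thm:hard}(a).

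For the last claim, use the quotients $\omega_j$ from the proof of Lemma~\ref{lem:classes}. If $\tau>0$, choose $p\in(0,1)$ with $1-p\le\tau$. Then $\omega_j\ge\sum_{i=0}^{j-1}(1-p)^i$ for every $b$. Hence $\gamma(\beta)\ge(1-e^{-p\beta})/p$ and $C\le\frac1p\ln\frac1{1-p}$.

Conversely, let $\tau_b$ be the quotient at $b$ in the definition of $\tau$. Concavity gives $\omega_j\le1+\tau_bj$ for $j\ge1$, so $\gamma(\beta)\le1-e^{-\beta}+\tau_b\beta$. If $\tau=0$, then $\gamma(\beta)\le1-e^{-\beta}<1$ for every $\beta$, and $C=\infty$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:con}

For revenue with exponents bounded away from zero, for influence with unreliable seeds, and for sensors with bounded signal-to-noise ratio, the Poisson gain determines what covering costs. With one label, the full threshold is reached at a constant factor, and that constant is tight. With several labels, the trade-off is~\eqref{eq:front}. It is tight for every $k$ when $\beta\le rd$, and for all $\beta$ as $k$ grows.

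Three questions remain. We have not determined the trade-off for a fixed small $k>r$ when $rd\le C$ and $\beta>rd$. Our algorithm uses the explicit description of the utility, and we do not know whether value queries on $k$-sets alone give the same constants. Finally, it is slower than stochastic greedy, and it would be useful to meet the full threshold at the factor $C+\epsilon$ in nearly linear time.

\end{document}
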